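# Exact Constants in the Rosenthal Moment Inequalities for Sums of Freely Independent Self-adjoint Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider freely independent centered self-adjoint variables in a tracial probability space, with given sums of variances and of $p$-th absolute moments. For every real $p>2$ we find the exact upper bound for the $p$-th absolute moment of their sum. The Marchenko–Pastur law is extremal for $p\ge4$, and the semicircle law together with one rare large summand for $2<p\le4$. We also solve the problem for symmetric variables ($p>2$) and for nonnegative variables ($p>1$). The three best Rosenthal constants are explicit and tend to $3$, $3\sqrt3/2$ and $4$ as $p\to\infty$.

## 1. Introduction. Statement of problem.

Let $p>2$, and let $\mathcal M$ be a von Neumann algebra with a faithful normal tracial state $\tau$. Let $\xi_1,\dots,\xi_n\in L_p(\mathcal M,\tau)$ be freely independent and self-adjoint, with $\tau(\xi_i)=0$. If $\xi_i$ has the law $\mu_i$, then the law of $\sum\xi_i$ is the free convolution $\mu_1\boxplus\dots\boxplus\mu_n$. Put

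$$C(p)=\sup\frac{\|\sum\xi_i\|_p}{\max\left(\|\sum\xi_i\|_2,\ (\sum\|\xi_i\|_p^p)^{1/p}\right)},\tag{1}$$

where the supremum runs over all $n$ and all such families. We write $S(p)$ when the laws $\mu_i$ are required to be symmetric. We write $N(p)$, $p>1$, when the variables are nonnegative instead of centered and $\|\cdot\|_2$ is replaced by $\|\cdot\|_1$.

A finer problem is to find, for $A,B>0$,

$$\mathcal E_p(A,B)=\sup\left\{\tau\Big|\sum\xi_i\Big|^p:\ \sum\tau|\xi_i|^p\le A,\ \ \sum\tau(\xi_i^2)\le B\right\}.\tag{2}$$

Its symmetric and nonnegative versions are denoted by $\mathcal E^{\rm sym}_p$ and $\mathcal E_p^+$. In the last one the second constraint is $\sum\tau(\xi_i)\le B$. By homogeneity $C^p(p)=\mathcal E_p(1,1)$, and likewise for $S$ and $N$.

For classically independent variables the inequality is due to Rosenthal [2], and the order $p/\log p$ of its constant to Johnson, Schechtman and Zinn [3]. The symmetric case was solved in [4], [5], [6], and the centered case with even $p$ in [7]. Naimark and Ostrovsky [1] studied these constants asymptotically and numerically, and recorded the hypothesis that the Poisson law is extremal for all $p\ge4$. Pinelis [8] found the exact bound for $2<p\le3$ and $p\ge5$. The remaining exponents were settled recently: $3\le p\le4$ by Ivanisvili (see the account in [9]), and $4<p<5$ by Chen, Hu, Hu, Li, Wang and Yang [9].

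For free variables the basic estimate is Voiculescu's inequality [10]

$$\Big\|\sum\xi_i\Big\|_\infty\le\max_i\|\xi_i\|_\infty+2\Big\|\sum\xi_i\Big\|_2 .\tag{3}$$

Junge, Parcet and Xu [11] proved its $L_p$ version up to absolute constants, also for non-self-adjoint elements and with amalgamation. Sukochev and Zanin [12] obtained estimates of this kind in symmetric spaces. We know of no earlier determination of (1) or (2) for $2<p<4$ or $4<p<\infty$.

**Our aim is to compute $\mathcal E_p$, $\mathcal E_p^{\rm sym}$ and $\mathcal E_p^+$ for all $A,B$ and all real exponents in the ranges above, and so to give (3) an exact form in $L_p$.**

The general plan is the classical one: pass to an infinitely divisible law, as in [4], and vary its Lévy measure, as in [8]. The classical proofs of the separate steps use the bilinearity of convolution, which $\boxplus$ lacks. We use instead a calculus of cones of Cauchy transforms, a concavity property of the logarithmic potential, and the Schwarz–Pick lemma. The contour argument in item 11 of Section 3 is adapted from [9, Lemma 4]. Item 5 uses a theorem of Heinävaara [13].

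## 2. Main results.

Let $s$ be a standard semicircular variable, and put

$$\gamma(p)=\tau|s|^p=\frac{2^p\,\Gamma((p+1)/2)}{\sqrt\pi\ \Gamma(p/2+2)}.$$

Let $\theta_\lambda$ have the free Poisson (Marchenko–Pastur) law with parameter $\lambda$, so that

$$\tau|\theta_\lambda-\lambda|^p=(1-\lambda)_+\lambda^p+\frac1{2\pi}\int_{1-2\sqrt\lambda}^{1+2\sqrt\lambda}|t|^p\,\frac{\sqrt{4\lambda-(t-1)^2}}{t+\lambda}\,dt .$$

In Theorems 1 and 2 the numbers $c,\lambda>0$ are defined by $\lambda c^2=B$, $\lambda c^p=A$.

**Theorem 1.** *For free centered self-adjoint variables,*

$$\mathcal E_p(A,B)=\begin{cases}A+\gamma(p)B^{p/2},&2<p\le4,\\ c^p\,\tau|\theta_\lambda-\lambda|^p,&p\ge4.\end{cases}$$

We have $|\theta_\lambda-\lambda|\le1+2\sqrt\lambda$. When $A,B$ are the actual sums of moments, we also have $c\le\max\|\xi_i\|_\infty$. So Theorem 1 gives (3) as $p\to\infty$.

**Theorem 2.** *Let $\theta'_{\lambda/2}$ be a free copy of $\theta_{\lambda/2}$. For free symmetric self-adjoint variables,*

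$$\mathcal E^{\rm sym}_p(A,B)=\begin{cases}A+\gamma(p)B^{p/2},&2<p\le4,\\ c^p\,\tau|\theta_{\lambda/2}-\theta'_{\lambda/2}|^p,&p\ge4.\end{cases}$$

**Theorem 3.** *Define now $c,\lambda$ by $\lambda c=B$, $\lambda c^p=A$. For free nonnegative variables,*

$$\mathcal E^+_p(A,B)=\begin{cases}A+B^p,&1<p\le2,\\ c^p\,\tau(\theta_\lambda^p),&p\ge2.\end{cases}$$

**Theorem 4.** *We have $C^p(p)=S^p(p)=1+\gamma(p)$ for $2<p\le4$. For $p\ge4$,*

$$C^p(p)=\frac1{2\pi}\int_{-1}^3|t|^p\sqrt{\frac{3-t}{1+t}}\,dt,\qquad S^p(p)=\frac{\Gamma(3p/2+1)}{\Gamma(p/2+1)\,\Gamma(p+2)}.$$

*Further, $N^p(p)=2$ for $1<p\le2$, and $N^p(p)=\gamma(2p)$ for $p\ge2$. The suprema over $p$ of $C(p)$, $S(p)$, $N(p)$ are $3$, $3\sqrt3/2$, $4$. As $p\to\infty$, the ratio of each constant to its supremum is*

$$1-\frac{3\log p}{2p}+O(1/p).$$

For even $p$, the number $C^p(p)$ counts the noncrossing partitions of $p$ points without singletons, and $S^p(p)$ counts those with even blocks. The table compares them with the classical values listed in [1].

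| $p$ | $C^p(p)$ | classical, centered | $S^p(p)$ | classical, symmetric |
|---|---|---|---|---|
| 4 | 3 | 4 | 3 | 4 |
| 6 | 15 | 41 | 12 | 31 |
| 8 | 91 | 715 | 55 | 379 |
| 10 | 603 | 17722 | 273 | 6556 |

## 3. Auxiliary results.

Throughout, $f(t)=|t|^p$, $\mathbb C^+$ is the upper half-plane, and $\check\rho$ is the reflection of a measure $\rho$. Measures on $\mathbb R$ have compact support, except in items 1, 9 and 11.

**1. Standard facts** (see [14], [15], [16]). For a probability measure $\mu$ put

$$G_\mu(z)=\int\frac{\mu(dt)}{z-t},\qquad F_\mu=1/G_\mu,\qquad \Lambda_\mu(z)=-\int\log(1-t/z)\,\mu(dt).$$

(a) The functions $F_\mu$ with $\mu$ of finite variance are exactly the functions $z-a-E(z)$, where $a\in\mathbb R$ and $E$ is the Cauchy transform of a finite positive measure. Here $a$ is the mean of $\mu$, and the mass of that measure is the variance. One of the two measures has compact support if and only if the other does. Let $\mathcal F$ be the class of $F_\mu$ with $\mu$ compactly supported. It is convex and stable under adding real constants.

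(b) For compactly supported laws the $R$-transform is defined near $0$ by $z=1/G_\mu+R_\mu(G_\mu)$, and $R_{\mu\boxplus\eta}=R_\mu+R_\eta$. Moreover, $G_{\mu\boxplus\eta}=G_\mu\circ\omega$ for a subordination function $\omega\in\mathcal F$.

(c) To each positive measure $\rho$ of mass $B$ corresponds a freely infinitely divisible law $\pi_\rho$ with mean $0$ and variance $B$. We index its transforms by $\rho$. For $z\in\mathbb C^+$, the number $F=F_\rho(z)$ is the only solution in $\mathbb C^+$ of

$$z=F+\int\frac{\rho(dx)}{F-x}.\tag{4}$$

Thus $\operatorname{Im}F\ge\operatorname{Im}z$ and $|F-z|\le B/\operatorname{Im}z$. By uniqueness, $F_\rho(z)$ and $\pi_\rho$ are continuous in $\rho$ for weak convergence.

For compactly supported $\rho$, the free cumulants of $\pi_\rho$ are $\int x^{n-2}d\rho$, $n\ge2$. In particular its fourth moment is $\int x^2d\rho+2B^2$. The law $\pi_{B\delta_0}$ is semicircular, and $\pi_{B\delta_c}$ is the law of $c(\theta_\lambda-\lambda)$ with $\lambda=B/c^2$. We put

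$$M(\rho)=\int f\,d\pi_\rho .$$

**2. Cones of Cauchy transforms.** For $n\ge1$ let $\mathcal C_n$ be the cone of functions $\Phi(z)=\int(z-t)^{-n}w(dt)$, where $w$ is a finite positive measure. Then

$$\mathcal C_m\cdot\mathcal C_n\subset\mathcal C_{m+n},\qquad -\frac{d}{dz}\,\mathcal C_n\subset\mathcal C_{n+1},\qquad \mathcal C_n\circ F\subset\mathcal C_n\quad(F\in\mathcal F).\tag{5}$$

The first inclusion follows from the classical formula

$$(z-a)^{-m}(z-b)^{-n}=\mathbf E\,\big(z-Ua-(1-U)b\big)^{-m-n},\qquad U\sim{\rm Beta}(m,n).\tag{6}$$

The second is obvious. The third follows from the first, since $1/(F-t)\in\mathcal C_1$ for real $t$.

The elements of $\mathcal C_n$ that are holomorphic outside a fixed disc form a cone closed under locally uniform limits. This allows us to integrate such elements over a parameter, here and below.

For a polynomial $\psi$ put $\langle\psi,\Phi\rangle=\frac1{2\pi i}\oint\psi'\,\Phi\,dz$, over a large circle. Then

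$$\langle\psi,\Phi\rangle=\frac1{(n-1)!}\int\psi^{(n)}dw\quad(\Phi\in\mathcal C_n),\qquad\langle\psi,\Lambda_\mu\rangle=\int\psi\,d\mu-\psi(0).$$

If $\Phi$ lies in the linear span of $\mathcal C_1,\dots,\mathcal C_m$, the pairing extends by continuity to $\psi\in C^m$. Note that $\Lambda_\mu$ lies in the span of $\mathcal C_1$. Mollifying $\psi$, we get the following principle.

**(P)** *If such a $\Phi$ is also a sum of elements of cones $\mathcal C_n$ for which the distribution $\psi^{(n)}$ is nonnegative, then $\langle\psi,\Phi\rangle\ge0$.*

We have $f^{(4)}\ge0$ for $p\ge3$, and $f^{(6)}\ge0$ for $p\ge5$.

**3. Variation formulas.** Put $I_\mu(g)=\int_0^gR_\mu$. Then

$$\Lambda_\mu(z)=\log(zg)+1-zg+I_\mu(g)\quad\text{at }g=G_\mu(z).\tag{7}$$

Indeed, the right side is stationary in $g$ at this point. So both sides have the $z$-derivative $1/z-G_\mu$, and both vanish at infinity.

Consider families of laws with uniformly bounded supports whose moments are polynomials in a parameter $t$. By stationarity, $\partial_t\Lambda_{\mu_t}=(\partial_tI_{\mu_t})(G_{\mu_t})$. Together with (b) this gives

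$$\partial_t\Lambda_{\mu_t\boxplus\eta_t}=(\partial_t\Lambda_{\mu_t})\circ\omega_t+(\partial_tI_{\eta_t})(G_{\mu_t\boxplus\eta_t}).\tag{8}$$

For $\pi_\rho$ we have $I_\rho(g)=\int\varphi_x(g)\,\rho(dx)$, where

$$\varphi_x(g)=\frac{-\log(1-xg)-xg}{x^2}=\int_0^1\frac{(1-v)\,dv}{(1/g-vx)^2}.\tag{9}$$

Let $\rho_t=(1-t)\rho_0+t\rho_1$. Near infinity, and then on $\mathbb C^+$ by analytic continuation,

$$\Lambda_{\rho_1}-\Lambda_{\rho_0}=\int_0^1\!\!\int\varphi_x(G_{\rho_t})\,d(\rho_1-\rho_0)(x)\,dt.\tag{10}$$

By (9), $\varphi_x(G_\rho)\in\mathcal C_2$. For $p>2$ we may therefore put $k_\rho(x)=\langle f,\varphi_x(G_\rho)\rangle$, and we obtain

$$M(\rho_1)-M(\rho_0)=\int_0^1\!\!\int k_{\rho_t}\,d(\rho_1-\rho_0)\,dt.\tag{11}$$

**4. Passage to infinitely divisible laws.**

(i) *If $p\ge3$ and the $\mu_i$ are centered, then $\tau|\sum\xi_i|^p\le M(\rho)$, where $\rho(dx)=\sum x^2\mu_i(dx)$.*

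(ii) *If $p\ge2$ and $\xi_i\ge0$, then $\tau(\sum\xi_i)^p$ is at most the $p$-th moment of the free compound Poisson law with jump measure $\nu=\sum\mu_i$.* This is the law on $[0,\infty)$ with $I(g)=-\int\log(1-xg)\,\nu(dx)$.

We replace one law $\mu$ at a time. Let $\eta$ be the free convolution of the others. Put $\mu_t=(1-t)\mu+t\delta_0$, and let $\eta_t$ be the free convolution of $\eta$ with the free compound Poisson law with jump measure $t\mu$. Then $\partial_tI_{\eta_t}(g)=\Lambda_\mu(1/g)$.

Write $F_{\mu_t}=z-a_t-E_t$. By (8), $\partial_t\Lambda_{\mu_t\boxplus\eta_t}=\Psi_t\circ\omega_t$, where

$$\Psi_t=\Lambda_\mu\circ F_{\mu_t}-\Lambda_\mu=(a_t+E_t)\int_0^1(-\Lambda_\mu')\big(z-v(a_t+E_t)\big)\,dv .$$

In case (i), $a_t=0$ and $\Lambda_\mu=\int x^2\varphi_x(1/z)\,d\mu\in\mathcal C_2$. Hence $\Psi_t\circ\omega_t\in\mathcal C_4$ by (5).

In case (ii), $a_t\ge0$ and $\Lambda_\mu\in\mathcal C_1$. Hence $\Psi_t\circ\omega_t\in\mathcal C_2+\mathcal C_3$.

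It remains to integrate over $t\in[0,1]$ and apply (P), to $|x|^p$ and to $x_+^p$ respectively.

**5. Rank-one perturbations.** For $F\in\mathcal F$ and $p>1$ put

$$W_F(x)=\langle f,-\log(1-x/F)\rangle=\int_0^x\langle f,(F-v)^{-1}\rangle\,dv .$$

(i) *If $2<p\le3$ and $\mu$ is centered with variance $\sigma^2$, then*

$$\int W_F\,d\mu\le\int W_F\,d\pi_{\sigma^2\delta_0}+\int|x|^pd\mu .$$

(ii) *If $p\ge2$ and $F=F_\eta$ with $\eta$ carried by $[0,\infty)$, then $W_F(x)/x$ is a concave function of $x^{p-1}$ for $x>0$.*

By weak approximation we may assume that $F=F_\eta$ with $\eta$ finitely supported. Then $1/F(z)=\operatorname{tr}P(z-T)^{-1}$ for a Hermitian matrix $T$ and a rank-one projection $P$. Since $1-x/F=\det(z-T-xP)/\det(z-T)$,

$$W_F(x)=\operatorname{tr}|T+xP|^p-\operatorname{tr}|T|^p .$$

Heinävaara's theorem [13] gives, for any two Hermitian matrices $T,P$ and any $p>0$, a positive measure $m$ on $\mathbb R^2$ such that

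$$\operatorname{tr}(uT+xP)_+^p=\int(ua+xb)_+^p\,m(da,db)\qquad\text{for all real }u,x.$$

Thus $W_F(x)=\int(|a+bx|^p-|a|^p)\,dm$, and $\int|b|^pdm=1$.

In case (ii) we have $T,P\ge0$, so $m$ is carried by $\{a,b\ge0\}$. Then $W_F(x)/x$ is a positive mixture of the functions $(a+vbx)^{p-1}$, $0\le v\le1$. Each of them is concave in $x^{p-1}$.

For (i) it now suffices to prove that

$$\mathbf E|a+X|^p\le\mathbf E|a+s|^p+\mathbf E|X|^p\qquad(a\ge0,\ \mathbf EX=0,\ \mathbf EX^2=1),\tag{12}$$

where $s$ has the standard semicircle law. The Gaussian analogue of (12) goes back to Tyurin; see [8, Theorem 1.5].

Let $X^\circ$ have the density $2\mathbf E(X-u)_+$ for $u>0$ and $2\mathbf E(u-X)_+$ for $u<0$. Taylor's formula gives $\mathbf Ef(a+X)=f(a)+\frac12\mathbf Ef''(a+X^\circ)$. With $\alpha=p-2\in(0,1]$, inequality (12) becomes

$$\mathbf E|a+X^\circ|^\alpha\le\mathbf E|a+s^\circ|^\alpha+\mathbf E|X^\circ|^\alpha .$$

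Put $d(u)=(2-2^\alpha)\min(a,|u|)^\alpha$. Then

$$|a+u|^\alpha\le a^\alpha+|u|^\alpha-d(u),\qquad |a+u|^\alpha+|a-u|^\alpha\ge2a^\alpha-d(u).$$

The first inequality holds because $a^\alpha+u^\alpha-(a+u)^\alpha$ is nondecreasing in both $a,u\ge0$. The second holds because $2a^\alpha-(a+u)^\alpha-|a-u|^\alpha$ is nonincreasing in the larger of $a,u$.

As $s^\circ$ is symmetric, it remains to check that $\mathbf Ed(X^\circ)\ge\frac12\mathbf Ed(s^\circ)$. The density of $|X^\circ|$ is at most $2\mathbf E|X|\le2$. So $|X^\circ|$ stochastically dominates the uniform law on $[0,1/2]$, and

$$\mathbf Ed(X^\circ)\ge d(1/2)/(1+\alpha)\ge d(1/2)/2 .$$

On the other hand, $\mathbf E|s^\circ|=\mathbf E|s|^3/3\le\sqrt2/3<1/2$. By concavity, $\mathbf Ed(s^\circ)\le d(1/2)$. This proves (12).

**6. The range $p\ge5$.**

(i) *If $\rho_1,\rho_2$ are carried by $[0,\infty)$, then $M(\rho_1+\check\rho_2)\le M(\rho_1+\rho_2)$.*

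(ii) *If $\rho$ is symmetric or is carried by $[0,\infty)$, then $k_\rho(x)$ is a concave function of $x^{p-2}$ for $x\ge0$.*

Consider the measures

$$\sum_{j=1,2}\Big(\tfrac{1+t_j}2\rho_j+\tfrac{1-t_j}2\check\rho_j\Big),\qquad t_1,t_2\in[-1,1],$$

and let $G,F,\Lambda$ be the transforms of the corresponding laws. By item 3, $\partial_{t_j}\Lambda=a_j(G)$, where $a_j=\frac12\int(\varphi_x-\varphi_{-x})\,d\rho_j$. We have

$$a_j'(G)=\int\frac{x\,\rho_j(dx)}{(F-x)(F+x)}\in\mathcal C_2 .$$

Since $G=1/z-\Lambda'$, we get $\partial_{t_j}G=(-G')\,a_j'(G)\in\mathcal C_4$. Therefore

$$\partial_{t_1}\partial_{t_2}\Lambda=(-G')\,a_1'(G)\,a_2'(G)\in\mathcal C_6,\qquad\partial_{t_1}G^3\in\mathcal C_6 .$$

Integrate the first relation over the square. Since $M$ is invariant under reflection, (P) gives (i).

For symmetric $\rho$ we have $\langle f,G_\rho^3\rangle=0$, because $f'''$ is odd. Integrating the second relation over $t_1\in[0,1]$, with $\rho_2=0$, we get $\langle f,G_\rho^3\rangle\ge0$ for $\rho$ carried by $[0,\infty)$. So under either hypothesis of (ii), the function $k=k_\rho$ satisfies

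$$k'(0)=\tfrac13\langle f,G_\rho^3\rangle\ge0 .$$

Now let $G=G_\rho$, $F=F_\rho=z-E$, and $\Phi=\partial_x\varphi_x(G)\in\mathcal C_3$. Then $k'(x)=\langle f,\Phi\rangle$. The homogeneity of $f$ gives $\langle f,z\,\partial_z\Phi\rangle=-p\langle f,\Phi\rangle$. From the series $\Phi=\sum_{n\ge3}\frac{n-2}nx^{n-3}G^n$ we find

$$(x\partial_x+z\partial_z+3)\Phi=(zG)'\,(F-x)^{-2}.$$

Put $D=-(zG)'$. Since $zG=1+EG$, we have $D\in\mathcal C_3$. We have shown that

$$(p-3)k'(x)-xk''(x)=\langle f,\,D\,(F-x)^{-2}\rangle .$$

For $x\ge0$,

$$D\,[(F-x)^{-2}-F^{-2}]=xD\,[(F-x)^{-2}F^{-1}+(F-x)^{-1}F^{-2}]\in\mathcal C_6 .$$

By (P), $(p-3)k'(x)-xk''(x)\ge(p-3)k'(0)\ge0$. So $x^{3-p}k'(x)$ is nonincreasing, which is (ii).

**7. The logarithmic potential.** For $y>0$ put

$$\ell_\rho(y)=\tfrac12\int\log(1+t^2/y^2)\,\pi_\rho(dt)=-\operatorname{Re}\Lambda_\rho(iy).$$

Write a point of the lower half-plane as $g=re^{-i\vartheta}$, and let $u=\cos\vartheta\in(-1,1)$. Then

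$$\phi(x,r,u):=-\operatorname{Re}\varphi_x(g)=\frac{\frac12\log(1-2xru+x^2r^2)+xru}{x^2},\qquad\partial_u\phi=\frac{r^2(xr-2u)}{1-2xru+x^2r^2}.\tag{13}$$

At $x=0$ such quotients are understood as limits. Put

$$h(r,u)=yr\sqrt{1-u^2}-\log(yr)-1+\int\phi(x,r,u)\,\rho(dx).$$

For $\pi_\rho$, formula (7) and its stationarity extend to $\mathbb C^+$. So if $(r,u)$ are the coordinates of $G_\rho(iy)$, then $\ell_\rho(y)=h(r,u)$, and $(r,u)$ is a critical point of $h$. But $h$ is strictly concave in $u$. Therefore

$$\ell_\rho(y)=h(r,u)=\max_{|u'|<1}h(r,u').\tag{14}$$

**Corollary.** *If $2<p<4$ and $\rho$ has mass $B$, then $M(\rho)\le\gamma(p)B^{p/2}+\int|x|^{p-2}d\rho$.*

Put $q(v)=\frac12(v^2-\log(1+v^2))$, which increases in $|v|$. By (14) and $r\le1/y$,

$$\ell_\rho(y)\ge h(r,0)\ge\Big[yr-\log(yr)-1+\frac{Br^2}2\Big]-\int\frac{q(x/y)}{x^2}\,d\rho .$$

The bracket is convex in $r$, and its critical value is $\ell_{B\delta_0}(y)$. Hence it is at least $\ell_{B\delta_0}(y)$. The laws $\pi_\rho$ and $\pi_{B\delta_0}$ have the same variance, so

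$$\int q(t/y)\,d\pi_\rho\le\int q(t/y)\,d\pi_{B\delta_0}+\int\frac{q(x/y)}{x^2}\,d\rho .$$

The corollary follows, because $\int_0^\infty q(t/y)y^{p-1}dy$ is a positive multiple of $|t|^p$.

**8. A consequence of the Schwarz–Pick lemma.** *Let $p\ge4$, and let $H:\mathbb C^+\to\mathbb C^+$ be holomorphic. Suppose that $\vartheta(y)=\arg H(iy)$ is at most $\pi/2$ for $y\ge y_1>0$ and tends to $\pi/2$ at infinity. Then, for all large $y_2$,*

$$\int_{y_1}^{y_2}\operatorname{Re}\big(H(iy)^{-3}\big)\,y^{p-1}dy\le0 .$$

The bound $|H'(z)|\le\operatorname{Im}H(z)/\operatorname{Im}z$ gives $|y\,\partial_y\log H(iy)|\le\sin\vartheta$. Consider the locally Lipschitz function

$$V(y)=y^p\,|H(iy)|^{-3}\,(\pi/3-\vartheta)_+ .$$

Where $\vartheta<\pi/3$, we have

$$V'\ge y^{p-1}|H|^{-3}\big[(4-3\sin\vartheta)(\pi/3-\vartheta)-\sin\vartheta\big]\ge y^{p-1}|H|^{-3}\cos3\vartheta .$$

To check the last step, write

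$$\sin\vartheta+\cos3\vartheta=2\sin(\pi/4-\vartheta)\cos(2\vartheta-\pi/4).$$

This is nonpositive on $[\pi/4,\pi/3]$. On $[0,\pi/4]$ it is at most $\pi/2-2\vartheta\le\frac32(\pi/3-\vartheta)$, while $4-3\sin\vartheta\ge\frac32$.

Where $\pi/3\le\vartheta\le\pi/2$, we have $V'=0$ almost everywhere and $\cos3\vartheta\le0$. So the integral is at most $V(y_2)-V(y_1)$. Finally, $V\ge0$, and $V(y_2)=0$ for large $y_2$.

**9. The extremal problem for $4<p<5$.** In items 9–11 we assume $4<p<5$. For a constant $c_p>0$,

$$|t|^p=c_p\int_0^\infty\Big[\frac12\log\Big(1+\frac{t^2}{y^2}\Big)-\frac{t^2}{2y^2}+\frac{t^4}{4y^4}\Big]y^{p-1}dy.\tag{15}$$

Let $\mathcal R$ be the set of all positive measures of mass $B$ with $\int|x|^{p-2}d\rho\le A$. It is convex and weakly compact, and $|x|$ is uniformly integrable on it. For $\rho\in\mathcal R$ define $\ell_\rho$ by the same integral as before, and put

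$$j_\rho(y)=\ell_\rho(y)-\int\frac{\log(1+x^2/y^2)}{2x^2}\,d\rho,\qquad J(\rho)=c_p\int_0^\infty\big(j_\rho-j_{B\delta_0}\big)\,y^{p-1}dy .$$

For compactly supported $\rho$, (15) and the formula for the fourth moment give

$$M(\rho)=M(B\delta_0)+\int|x|^{p-2}d\rho+J(\rho).\tag{16}$$

For $\operatorname{Im}x\ge0$ define $Z_\rho(x)$ by $Z_\rho(0)=Z_\rho'(0)=Z_\rho''(0)=0$ and

$$Z_\rho'''(x)=-2c_p\int_0^\infty\big[(F_\rho(-iy)-x)^{-3}-(-iy-x)^{-3}\big]y^{p-1}dy.\tag{17}$$

By 1(c), the bracket is $O(\min(y^{-3},y^{-5}))$ and its $x$-derivative is $O(\min(y^{-4},y^{-6}))$, uniformly in $x$ and $\rho$. So $Z_\rho$ is holomorphic in $\mathbb C^+$, has four continuous derivatives up to the real line, and is $O(|x|^3)$.

For real $x$ put $\kappa_\rho(x)=x^{-2}\operatorname{Re}Z_\rho(x)$, with $\kappa_\rho(0)=0$. This function is jointly continuous in $(\rho,x)$ and is uniformly $O(|x|)$. By Taylor's formula, with $G=G_\rho(iy)$,

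$$\kappa_\rho(x)=-c_p\int_0^\infty\operatorname{Re}\Big[(\varphi_x-\varphi_0)(G)-(\varphi_x-\varphi_0)\Big(\frac1{iy}\Big)\Big]y^{p-1}dy.\tag{18}$$

The real part of (10) at $z=iy$ extends to $\rho_0,\rho_1\in\mathcal R$ by weak approximation. As $\rho_1-\rho_0$ has mass zero, terms independent of $x$ may be added to its integrand. The bounds above and Fubini's theorem now show that $J$ is well defined, and that

$$J(\rho_1)-J(\rho_0)=\int_0^1\!\!\int\kappa_{\rho_t}\,d(\rho_1-\rho_0)\,dt.\tag{19}$$

In particular $J$ is continuous, and it attains its maximum on $\mathcal R$. It is also invariant under reflection.

**10. Two jumps of opposite signs.** *Let $c_1\ge c_2>0$ and $B_1,B_2>0$. If $\rho=B_1\delta_{c_1}+B_2\delta_{-c_2}\in\mathcal R$ and $\rho^+=B_1\delta_{c_1}+B_2\delta_{c_2}$, then $J(\rho)\le J(\rho^+)$.*

We must show that $\int_0^\infty(\ell_{\rho^+}-\ell_\rho)\,y^{p-1}dy\ge0$. We shall reverse the larger jump for small $y$, and the smaller jump for large $y$.

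*The sign of $\operatorname{Re}G$.* Let $\Sigma$ be the convex set of measures whose image under $x\mapsto|x|$ is $\rho^+$. Let $r_0=r_0(y)>0$ solve

$$yr+\int\frac{r^2}{1+x^2r^2}\,d\rho^+=1 .$$

The solution is unique and decreases in $y$. For $\sigma\in\Sigma$ put

$$L_y(\sigma)=\int\frac{x}{1+x^2r_0^2}\,d\sigma .$$

We claim that

$$L_y(\sigma)\ge0\ \Longrightarrow\ \operatorname{Re}G_\sigma(iy)\ge0.\tag{20}$$

If $G_\sigma(iy)=-ir$ is purely imaginary, then (4) gives $r=r_0$ and $L_y(\sigma)=0$. So $\operatorname{Re}G_\sigma(iy)$ does not vanish on the convex set $\{L_y>0\}$. This set contains $\rho^+$. For $\rho^+$ we have $\partial_uh(r,0)>0$ by (13), so the real part is positive by (14). Connectedness and continuity give (20).

The ratio of $B_1c_1/(1+c_1^2r^2)$ to $B_2c_2/(1+c_2^2r^2)$ is nonincreasing in $r$. Hence there is $y_0\in[0,\infty]$ such that $L_y(\rho)<0$ for $y<y_0$ and $L_y(\rho)\ge0$ for $y>y_0$.

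*The case $y<y_0$.* Join $\check\rho$ to $\rho^+$ by a segment $\sigma_t$, and let $(r,u)$ be the coordinates of $G_{\sigma_t}(iy)$. By (20), $u\ge0$. The equation $\partial_uh=0$ reads

$$\int\partial_u\phi\,d\sigma_t=\frac{yru}{\sqrt{1-u^2}}\ge0 .$$

By (13) this forces $c_1r\ge2u$. Again by (13), the function $u'\mapsto\phi(c_1,r,u')-\phi(-c_1,r,u')$ vanishes at $0$ and is nondecreasing on $[0,u]$. Since $\ell_{\check\rho}=\ell_\rho$, formula (10) gives

$$\ell_{\rho^+}(y)-\ell_\rho(y)=B_1\int_0^1\big[\phi(c_1,r,u)-\phi(-c_1,r,u)\big]dt\ge0 .$$

*The case $y>y_0$.* Now let $\sigma_t$ join $\rho$ to $\rho^+$, and put $F_t=F_{\sigma_t}$. The $x$-derivative of $x^2(\varphi_x-\varphi_{-x})(1/F)$ is $2x^2/(F(F^2-x^2))$. So (10) gives

$$\ell_{\rho^+}(y)-\ell_\rho(y)=-\frac{2B_2}{c_2^2}\int_0^1\!\!\int_0^{c_2}v^2\operatorname{Re}\big(H_{t,v}(iy)^{-3}\big)\,dv\,dt,$$

where

$$H_{t,v}=F_t^{1/3}(F_t-v)^{1/3}(F_t+v)^{1/3}$$

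with principal branches. This function maps $\mathbb C^+$ into itself.

By (20), $\operatorname{Re}F_t(iy)\ge0$ for $y>y_0$. Hence $\arg F_t\le\pi/2$ and $\arg(F_t-v)+\arg(F_t+v)\le\pi$ at $iy$. So $\arg H_{t,v}(iy)\le\pi/2$, and this argument tends to $\pi/2$ at infinity. Thus item 8 applies for every $y_1>y_0$.

We have $|H_{t,v}(iy)|^{-3}\le y^{-3}$. The expansion $F_t=z-B/z+O(z^{-2})$ shows that $\operatorname{Re}H_{t,v}(iy)^{-3}=O(y^{-6})$, uniformly in $t,v$. So we may let $y_2\to\infty$ and $y_1\downarrow y_0$ and use Fubini's theorem. This gives

$$\int_{y_0}^\infty(\ell_{\rho^+}-\ell_\rho)\,y^{p-1}dy\ge0,$$

which completes the proof.

**11. The support of a maximizer.** *Let $\rho$ maximize $J$ on $\mathcal R$. Then its support does not contain $0$ and has at most one point on each open half-line. If $\kappa_\rho$ is unbounded above, then $\int|x|^{p-2}d\rho=A$.*

By (19), $\rho$ maximizes $\sigma\mapsto\int\kappa_\rho\,d\sigma$ on $\mathcal R$. For this fixed integrand, the maximal value is a finite, concave, nondecreasing function of the bound $A$. A supporting line gives $a\in\mathbb R$ and $b\ge0$ such that

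$$\kappa_\rho(x)\le a+b|x|^{p-2}\quad(x\in\mathbb R),\tag{21}$$

with equality on the support of $\rho$, and with $b\,(A-\int|x|^{p-2}d\rho)=0$. This proves the last assertion.

Let $F=F_\rho$. For real $x$ let $\eta_x$ be the law with Cauchy transform $1/(F-x)$. It has mean $x$ and variance $B$. For $x'>x$, (6) gives a positive measure $w$ with

$$\frac1{F-x'}-\frac1{F-x}=\frac{x'-x}{(F-x')(F-x)}=\int\frac{w(dt)}{(z-t)^2}.$$

Thus $\eta_{x'}-\eta_x=-w'$ in the sense of distributions, so $\eta_x$ increases stochastically in $x$.

Again by (6), $(F-x)^{-4}=\int(z-t)^{-4}w_x(dt)$. Here $w_x$ is the law of a convex combination of four independent samples from $\eta_x$, with independent weights uniform on the simplex. So $w_x$ also increases stochastically in $x$, and $w_0\ne\delta_0$.

Put $\chi=\tan(\pi p/2)>0$ and $\hat f(x)=(1-i\chi)x^p$ for $0\le\arg x\le\pi$. On the real line,

$$\operatorname{Re}\hat f=f,\qquad\operatorname{Im}\hat f+\chi\operatorname{Re}\hat f=2\chi\,(-x)_+^p.\tag{22}$$

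Moreover,

$$\hat f^{(4)}(t)=-6c_p\int_0^\infty\big[(iy+t)^{-4}-y^{-4}\big]y^{p-1}dy .$$

Indeed, the right side is holomorphic in $\mathbb C^+$, continuous up to $\mathbb R$, and homogeneous of degree $p-4$. So both sides are multiples of $t^{p-4}$. By (15) their real parts agree at $t=\pm1$, and this determines the multiple.

Put $Y(x)=ax^2+b\hat f(x)-Z_\rho(x)$. Differentiating (17) and using Fubini's theorem, we get for real $x$

$$Y^{(4)}(x)=(1+b)\hat f^{(4)}(x)-\int\hat f^{(4)}dw_x.\tag{23}$$

By (21), $\operatorname{Re}Y\ge0$ on $\mathbb R$. By (23), $\operatorname{Re}Y^{(4)}(0)<0$. Hence $\operatorname{Re}Y$ is not $o(x^2)$ at $0$. So (21) is strict at $0$, and $\operatorname{Re}Y\not\equiv0$.

Suppose that the support contains two points $0<x_1<x_2$. Then $\operatorname{Re}Y$ vanishes together with its derivative at $0,x_1,x_2$. As in [9], put

$$P(x)=x^2(x-x_1)^2(x-x_2)^2 ,$$

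and let $Q$ be the Hermite polynomial of degree at most $5$ that interpolates $Y$ at the zeros of $P$. Its coefficients are purely imaginary. Write the coefficient of $x^5$ as $i\delta$.

The function $(Y-Q)/P$ is holomorphic in $\mathbb C^+$ and continuous up to $\mathbb R$. Since $p<5$, it equals $-i\delta/x+o(1/|x|)$ at infinity. Cauchy's theorem on large half-discs gives

$$0<\int_{\mathbb R}\frac{\operatorname{Re}Y}{P}\,dx=-\pi\delta .$$

On the other hand, $\delta$ is the fifth divided difference of $\operatorname{Im}Y+\chi\operatorname{Re}Y$ at the zeros of $P$. By (22) and (23), the fourth derivative of this function on $[0,\infty)$ is a negative multiple of $\int(-t)_+^{p-4}w_x(dt)$. It is therefore nondecreasing in $x$, and so $\delta\ge0$. This is a contradiction.

The negative half-line is treated by reflection.

## 4. Proof of the main results.

**Reduction.** It suffices to prove the upper bounds for bounded variables that satisfy both constraints with equality.

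To see this, multiply a given family by a number slightly less than $1$. Approximate its members in $L_p$ by bounded functions of them of the same type, keeping both constraints strict. The two deficits can be made up exactly by adjoining finitely many free symmetric variables with values $0,\pm v$, for a suitable $v$. This does not decrease the norm of the sum, because conditional expectation is a contraction in $L_p$. In the nonnegative case we adjoin variables with values $0,v$ and use the monotonicity of the norm.

**Proof of Theorem 1.** Put $\rho(dx)=\sum x^2\mu_i(dx)$. This measure has mass $B$, and $\int|x|^{p-2}d\rho=A=Bc^{p-2}$.

*Let $2<p\le3$.* Replace the laws one at a time by semicircle laws with the same variances. To replace $\mu$, apply (8) to $\mu_t=(1-t)\pi_{\sigma^2\delta_0}+t\mu$, with $\eta$ fixed. By 5(i),

$$\int f\,d(\mu\boxplus\eta)-\int f\,d(\pi_{\sigma^2\delta_0}\boxplus\eta)=\int_0^1\!\!\int W_{\omega_t}\,d(\mu-\pi_{\sigma^2\delta_0})\,dt\le\int|x|^pd\mu .$$

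Summation gives the bound $A+\gamma(p)B^{p/2}$.

For larger $p$ it suffices, by 4(i), to bound $M(\rho)$.

*Let $3<p\le4$.* For $p<4$ the corollary in item 7 applies. For $p=4$ we have $M(\rho)=A+2B^2$, which agrees with both formulas of the theorem.

*Let $4<p<5$.* By item 11, a maximizer of $J$ has one nonzero atom or two atoms of opposite signs. By item 10 and reflection, some maximizer is carried by $(0,\infty)$. By item 11 again, it has the form $\sigma=B\delta_{c'}$.

We show that $c'=c$. Compare (11), (16) and (19) in the directions $B\delta_x-\sigma$. These identities do not depend on the bound $A$, so they hold for every $x$. We find that $\kappa_\sigma(x)$ differs from $k_\sigma(x)-|x|^{p-2}$ by a constant.

By (6), the measure that represents $(F_\sigma-v)^{-2}$ in $\mathcal C_2$ is a probability with mean $v$ and variance $2B/3$. By (9) and Jensen's inequality,

$$k_\sigma(x)-|x|^{p-2}\ge p(p-1)\int_0^1(1-v)\Big[\big(v^2x^2+\tfrac23B\big)^{(p-2)/2}-|vx|^{p-2}\Big]dv .$$

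The right side tends to infinity with $|x|$, since $p>4$. By item 11, $c'=c$. Now (16) gives $M(\rho)\le M(B\delta_c)$.

*Let $p\ge5$.* By 6(i) we may assume that $\rho$ is carried by $[0,\infty)$. Join $\rho$ to $B\delta_c$ by a segment $\rho_t$. By 6(ii) and Jensen's inequality, $\int k_{\rho_t}d\rho\le Bk_{\rho_t}(c)$ for each $t$. So (11) gives $M(\rho)\le M(B\delta_c)$.

*Exactness for $p\ge4$.* Take $n$ free copies of $c(e-\lambda/n)$, where $e$ is a projection of trace $\lambda/n$. By the free Poisson limit theorem [16], their sum converges in moments to $c(\theta_\lambda-\lambda)$. Hence its $p$-th absolute moment converges too. The two sums in (2) tend to $A$ and $B$, so the constraints hold after multiplication by factors tending to $1$.

*Exactness for $2<p<4$.* Let $\zeta$ be free from $s$ and take the values $\pm(A/\varepsilon)^{1/p}$ with probability $\varepsilon/2$ each, and $0$ otherwise. Then $\tau|\zeta|^p=A$, and $\tau(\zeta^2)\to0$ as $\varepsilon\to0$. Let $e$ be the support projection of $\zeta$, and put $X=\sqrt B\,s+\zeta$. Pinching is a contraction in $L_p$, and $\|es\|_p\le2\varepsilon^{1/p}$. Therefore

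$$\|X\|_p^p\ge\|eXe\|_p^p+\|(1-e)X(1-e)\|_p^p\ \longrightarrow\ A+\gamma(p)B^{p/2}.$$

Finally, $\sqrt B\,s$ is a sum of $n$ free identically distributed semicircular variables, whose $p$-th absolute moments add up to $o(1)$ as $n\to\infty$. A rescaling as before completes the proof. ∎

**Proof of Theorem 2.** For $2<p<4$ the upper bound is contained in Theorem 1, and the example just given is symmetric.

For $p\ge4$ the measure $\rho$ is symmetric. By 4(i) we must show that $M(\rho)\le M(\sigma)$, where $\sigma=\frac B2(\delta_c+\delta_{-c})$. For $p=4$ this is an equality. For $p\ge5$ it follows from 6(ii), Jensen's inequality and (11), since the functions $k_{\rho_t}$ are even.

Let $4<p<5$. For a symmetric measure, $G(iy)=-ir$ with $r=r(y)\le1/y$. So (18) becomes

$$\kappa(x)=\frac{c_p}2\int_0^\infty\!\!\int_{r^2}^{1/y^2}\frac{vx^2}{1+vx^2}\,dv\ y^{p-1}dy .$$

This function is increasing and concave in $x^2$, hence concave in $|x|^{p-2}$. Jensen's inequality, (19) and (16) give $M(\rho)\le M(\sigma)$.

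For exactness, take $n$ free variables equal to $\pm c$ with probability $\lambda/(2n)$ each and to $0$ otherwise, and let $n\to\infty$. ∎

**Proof of Theorem 3.** Let $p\ge2$. By 4(ii) we may pass to the free compound Poisson law with jump measure $\nu$, where $\int x\,d\nu=B$ and $\int x^pd\nu=A$. Join $\nu$ to $\lambda\delta_c$ by a segment, and let $F_t$ be the reciprocal Cauchy transforms of the corresponding laws. By item 3, the $p$-th moment changes by

$$\int_0^1\!\!\int W_{F_t}\,d(\lambda\delta_c-\nu)\,dt .$$

This is nonnegative by 5(ii) and Jensen's inequality for the probability measure $x\,\nu(dx)/B$. The free Poisson limit theorem gives exactness.

Let $1<p\le2$. Put $X=\sum\xi_i$, and let $\mathbb E_i$ be the conditional expectation onto the algebra of $\xi_i$. By freeness, $\mathbb E_iX=\xi_i+B-\tau(\xi_i)$. The function $t^{p-1}$ is operator concave and subadditive, so

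$$\tau(X^p)=\sum\tau\big(\xi_i\,\mathbb E_i(X^{p-1})\big)\le\sum\tau\big(\xi_i(\xi_i+B)^{p-1}\big)\le A+B^p .$$

For exactness, take $n$ constants $B/n$ and the variable $(A/\varepsilon)^{1/p}e$, where $e$ is a projection of trace $\varepsilon$. Let $n\to\infty$ and $\varepsilon\to0$, and rescale as before. ∎

**Proof of Theorem 4.** Put $A=B=1$ in Theorems 1–3, so that $c=\lambda=1$. This gives the formulas for $C(p)$ and, since $\theta_1$ has the law of $s^2$, those for $N(p)$.

The free cumulants of $X=\theta_{1/2}-\theta'_{1/2}$ equal $1$ in even orders and $0$ in odd orders. So $\tau(X^{2m})$ is the number of noncrossing partitions of $2m$ points into even blocks, the Fuss–Catalan number $\frac1{2m+1}\binom{3m}m$. With $(a)_m=\Gamma(a+m)/\Gamma(a)$, this number is

$$\frac{\Gamma(3m+1)}{\Gamma(m+1)\,\Gamma(2m+2)}=\Big(\frac{27}4\Big)^m\frac{(1/3)_m\,(2/3)_m}{(3/2)_m\,(1)_m}.$$

For every real $m\ge0$ the right side is the $m$-th moment of $\frac{27}4U_1U_2$, where $U_1\sim{\rm Beta}(1/3,7/6)$ and $U_2\sim{\rm Beta}(2/3,1/3)$ are independent. A compactly supported law is determined by its integer moments. Hence $X^2$ has this law, and we may take $m=p/2$.

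For $p\ge4$ (for $p\ge2$ in the nonnegative case) the three constants are the $L_p$ norms of $\theta_1-1$, $X$ and $\theta_1$. They increase to the operator norms $3$, $3\sqrt3/2$ and $4$. For the smaller exponents the constants are below $2$.

By Laplace's method at $t=3$ and by Stirling's formula, the $p$-th power of each constant is asymptotic to a positive multiple of $p^{-3/2}$ times the $p$-th power of its supremum. This gives the last assertion. ∎

## 5. Concluding Remark.

Theorem 2 also covers an important class of non-self-adjoint variables. Let $\xi_i$ be bounded $*$-free $R$-diagonal elements, for example multiples of free Haar unitaries. Haagerup and Larsen [17] proved that the symmetrized law of $|\sum\xi_i|$ is the free convolution of the symmetrized laws of the $|\xi_i|$. Every compactly supported symmetric law arises from such an element. Hence the exact bound for this class is $\mathcal E^{\rm sym}_p(A,B)$, and its best Rosenthal constant is $S(p)$, for all $p>2$.

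We have not determined the exact constants for general non-self-adjoint elements, or for freeness with amalgamation as in [11]. The product rule (5) is used here only for scalar Cauchy transforms.
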